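# The Uplink Rate of Error Feedback in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Error feedback allows federated learning (FL) to run over a capacity-limited uplink, but it leaves a residual error that enters the convergence bound. This paper characterizes how small the residual can be. The updates lie in an arbitrary known compact set and may depend on earlier reconstructions. Every message has $B$ bits and is decoded without delay, and shared randomness is available. For every $\theta\in(0,1)$, the least $B$ that keeps the time-averaged mean squared residual within $r^2$ is shown to lie between $(1-\theta)\log_2D(r/\theta)-2$ and $(1+\theta)\log_2D(r/c_\theta)+c_\theta$. Here, $D$ is the magnification ratio of the update set, and $c_\theta$ depends on neither the set nor the dimension. The general scheme is not computationally efficient. The case of $s$-sparse updates of norm at most $\epsilon$ in dimension $ms$ is then solved explicitly for $s\ge\log_2m$. With $\lambda s\log_2m$ bits and fixed $\lambda\in(0,1)$, the optimal squared residual is $\epsilon^2m^{1-2\lambda/3}$ up to a polylogarithmic factor in $m$, and a simple deterministic scheme attains it. The FedSpar framework of Yun, Oh, Jeon, and Poor has a worst-case squared residual of order at least $\epsilon^2m$, however its parameters are selected.

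## I. Introduction

In federated learning (FL), devices train a shared model by repeatedly sending updates to a parameter server (PS). On a wireless uplink, these updates often have to be compressed to a fraction of a bit per entry. Error feedback makes such compression tolerable. Each device stores what it has failed to deliver, called the *residual*, and adds it to its next update.

Yun, Oh, Jeon, and Poor [1] built their FedSpar framework around this residual. A device with an $N$-dimensional update sends the positions of the $S$ largest entries losslessly, and it sends their values through a random rotation and a $Q$-level quantizer. Following [2], Lemma 1 of [1] bounds the mean squared residual by

$$\delta^2=4(1-\zeta)\epsilon^2/\zeta^2,\tag{1}$$

where $\epsilon^2$ bounds the second moment of the gradients, and $\zeta\le S/N$ depends on $S$ and $Q$. The capacity enters the convergence theorem of [1] only through this bound, and $(S,Q)$ is selected to minimize the residual. This raises the question of how far (1) can be improved by any use of the same bits, particularly when the updates have the sparse structure that FedSpar is meant to exploit.

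Work on compressed learning does not answer this question. Analyses of error feedback, including those for partial participation [3] and the recent tight analysis in [4], fix the algorithm and describe the compressor by a contraction factor. Lower bounds for distributed mean estimation [5] and sparse aggregation [6] count bits, but they concern a single transmission.

The closest results come from control under data-rate constraints, since the residual is the error in tracking an integrator. Nair, Fagnani, Zampieri, and Evans [7] gave a lower bound in terms of the volume of the disturbance set and showed that it is tight for scalar systems. Rungger and Zamani [8] expressed the least rate for set invariance as an optimization over covers and arbitrarily long sequences of cover elements. Their explicit lower bound is again volumetric. For random disturbances, Kostina and Hassibi [9] proved entropy-power bounds that are tight at high resolution. A set of sparse vectors has zero volume, and FL operates at low resolution. To our knowledge, no one-step formula has been shown to give the rate for general update sets.

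In this paper, we give such a formula and use sparse updates to measure the distance between FedSpar and the optimum. Our contributions are as follows:

- We prove a lower bound for every zero-delay scheme and every compact update set, allowing updates that depend on past reconstructions. It is the logarithm of a *magnification ratio*, a quantity from Plünnecke's work on sumsets [10], [11].

- We match the leading constant of this bound with fixed-length messages and shared randomness, under a time-averaged mean squared criterion. Approaching the bound costs a constant factor in the residual and a constant number of bits. Neither constant depends on the dimension.

- For $s$-sparse updates with $s\ge\log(N/s)$ and at least $18s$ bits, we determine the optimal residual up to a factor $O(\log^2(N/s))$. Here the lower bound holds even for independent and identically distributed (IID) updates, and the scheme is deterministic and efficient.

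- We show that FedSpar loses a power of $N/s$ on such updates whenever the budget is a fixed fraction, less than one, of $s\log(N/s)$. No choice of $S$ and $Q$ removes this loss.

*Notation:* Logarithms and entropies are in base two. $\|\cdot\|$ is the Euclidean norm, $\mathbb B(r)$ is the closed ball of radius $r$ about the origin, and $A+\mathcal G=\{a+g:a\in A,\,g\in\mathcal G\}$. Cardinality and volume are written $|\cdot|$ and $\mathrm{vol}(\cdot)$. The letter $c$ denotes a positive absolute constant, and $c_\theta$ denotes one that depends only on $\theta$. Their values may change between occurrences.

## II. System Model

Consider one device whose updates $g_1,\ldots,g_T$ belong to a known nonempty compact set $\mathcal G\subset\mathbb R^N$. The device and the PS share a random variable $\omega$. A *$B$-bit scheme* operates as follows in iteration $t$.

- **Update process:** A *source* chooses $g_t\in\mathcal G$ using the earlier updates, the earlier reconstructions, and private randomness independent of $\omega$. This dependence reflects the fact that gradients are evaluated at a model built from earlier reconstructions.

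- **Uplink process:** The device sends $B$ bits computed from $g_1,\ldots,g_t$ and $\omega$. In the notation of [1], $B=CN$.

- **Reconstruction process:** The PS computes $\hat g_t\in\mathbb R^N$ from $\omega$ and the messages received so far.

The residual is

$$\Delta_t=\sum_{\tau=1}^t(g_\tau-\hat g_\tau),\qquad\Delta_0=0.$$

For FedSpar with undiscounted feedback, this is the vector stored by the device. We call $(B,r)$ *achievable* if, for every $T$, some $B$-bit scheme satisfies

$$\frac1T\sum_{t=1}^T\mathbb E\|\Delta_t\|^2\le r^2\quad\text{for every source.}\tag{2}$$

Let $B^\star(r)$ be the least achievable $B$, and let $r^\star(B)$ be the infimum of the achievable $r$.

The time average in (2) is what the convergence analysis requires. Under the assumptions of [1, Theorem 1], with $M$ of $K$ devices participating and a $\beta$-smooth loss $F$, the proof in [1, Appendix B] gives

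$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_t)\|^2\le\frac{F(w_1)-\inf F+2\beta\epsilon^2}{\sqrt T}+\frac{4\beta^2}{M^2T^2}\sum_{t=1}^T\mathbb E\Big\|\sum_{k=1}^K\Delta_{k,t-1}\Big\|^2.$$

That step uses no property of the compressor. Under full participation, guarantees (2) with radii $r_1,\ldots,r_K$ bound the last term by $4\beta^2(\sum_kr_k)^2/(K^2T)$. Our lower bounds limit such per-device guarantees. They are not lower bounds on the convergence of arbitrary FL algorithms.

The *magnification ratio* of $\mathcal G$ at radius $r>0$ is

$$D(r)=\inf\left\{\frac{\mathrm{vol}(A+\mathcal G)}{\mathrm{vol}(A)}:\ A\subset\mathbb B(r)\text{ compact},\ \mathrm{vol}(A)>0\right\}.\tag{3}$$

It is the smallest factor by which one update enlarges a set of possible residuals. It is finite, at least one, and nonincreasing in $r$.

## III. A Scheme for General Update Sets

In this section, we first construct a *tracker*, which describes a running sum by variable-length messages. We then combine several trackers to meet the fixed budget. The radius $r$ and the horizon $T$ are fixed, and $\alpha$ is the reciprocal of a large integer.

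### A. Discretization and Weights

**Lemma 1:** There are nonempty finite sets $A\subset\mathbb B(2r)$ and $\mathcal G'$ with the following properties.

1. Every point of $\mathcal G$ is within $r/T$ of $\mathcal G'$, and $d:=|A+\mathcal G'|/|A|\le2D(r)$.
2. $\mathcal G'$ has a partition into cells $\mathcal G_i$, each contained in a ball of radius $4r/\alpha$, such that the ratios $d_i:=|A+\mathcal G_i|/|A|$ satisfy $\sum_id_i\le d^{1+\alpha}$.

*Proof:* See Appendix A. ∎

The device rounds every update to $\mathcal G'$, which changes each running sum by at most $r$. By Kraft's inequality, the cells have prefix-free *labels* of lengths $\lceil\log(d^{1+\alpha}/d_i)\rceil$.

Both ends of a tracker keep a finitely supported probability distribution $q$ on $\mathbb R^N$. We measure how poorly $q$ describes a point $x$ by

$$\Phi(x,q)=\frac1{|A|}\sum_{a\in A}\log\frac1{|A|\,q(x+a)}\in[0,\infty].$$

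This is the relative entropy of the uniform distribution on $x+A$ with respect to $q$. The next lemma shows that a single change of $q$ accommodates every current sum and every new update. It plays the role that Petridis's lemma [11] plays for sumsets.

**Lemma 2:** For every finitely supported $q$ and every cell $\mathcal G_i$, there is a finitely supported distribution $q'$ such that

$$\Phi(x+g,q')\le\Phi(x,q)+\log d_i\qquad\text{for all }x\in\mathbb R^N,\ g\in\mathcal G_i.$$

*Proof:* See Appendix B. ∎

### B. Compression and Reconstruction Strategy

Call a point $x$ *heavy* if $\Phi(x,q)<\infty$ and $q(x+\mathbb B(2r/\alpha^2))>\alpha$. The *list* of $q$ is a maximal set of heavy points whose balls of radius $2r/\alpha^2$ are disjoint. It has fewer than $1/\alpha$ elements, and every heavy point is within $\rho:=4r/\alpha^2$ of one of them. Both ends choose the list and the distribution $q'$ by the same fixed rules.

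The tracker uses the one-bit periodic quantizer of Boufounos [12],

$$h(y)=\left\lfloor\frac{\alpha}{2r}u^{\mathsf T}y+v\right\rfloor\bmod2,\tag{4}$$

where $u\sim\mathcal N(0,I_N)$ and $v$ is uniform on $[0,1)$. Every use of (4) takes a fresh independent pair $(u,v)$ from $\omega$. A new tracker starts with the sum $x=0$ and with $q$ uniform on $A$.

**Procedure 1** (encoding an update $g\in\mathcal G_i$)

1. Replace $x$ by $x+g$, and replace $q$ by the distribution $q'$ of Lemma 2.
2. While $x$ is not heavy, draw $h$ and record $h(x)$. Multiply $q(y)$ by $1-\alpha$ where $h(y)=h(x)$ and by $\alpha$ elsewhere, and normalize.
3. Let $\nu$ be the number of recorded bits. Output the label of $\mathcal G_i$, the Elias gamma code [13] of $\nu+1$, the recorded bits, and the $\lceil\log(1/\alpha)\rceil$-bit index of a list point within $\rho$ of $x$.

These messages are prefix-free. The PS repeats the changes to $q$ and takes the indicated list point as its estimate of $x$.

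### C. Buffering Strategy

A message of Procedure 1 may occupy the uplink for many iterations, and new updates must be described in the meantime. We divert them to additional trackers. Each additional tracker contributes an error of its own, so its updates are also copied to an *archive*, which allows it to be deleted later.

A *unit* consists of $J$ working trackers and one archive tracker. Each tracker has a first-in first-out buffer for its output. The scheme keeps a stack of units, initially one, and numbers the working trackers consecutively along the stack. The budget is divided as $B=B_1+B_2$.

**Procedure 2** (one iteration)

1. Give the rounded update to the lowest-numbered working tracker whose buffer is empty, creating a new unit if there is none. If that tracker belongs to unit $j$, also give the update to the archives of units $1,\ldots,j-1$.
2. Send $B_1$ bits from the working buffers, always serving the highest-numbered nonempty one. Send $B_2$ bits from the archive buffers by the same rule. Pad any unused bits.
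3. While there are at least two units and the archive buffer of the second-last unit is empty, delete the last unit.

Since the messages are prefix-free, the PS knows which buffers are empty and can follow every step. Its estimate of the total sum is given in Appendix D.

## IV. Rate Analysis

We begin with the cost of one tracker.

**Lemma 3:** For every $\theta\in(0,1)$, one can choose $\alpha$ depending only on $\theta$ so that the following holds with $B_0=(1+\theta)\log D(r)+c_\theta$. Every label has at most $B_0$ bits, and every message is almost surely finite. Moreover, a nonnegative function $\Psi$ of the tracker's state, equal to zero for a new tracker, satisfies

$$\mathbb E\big[\text{message length}+\Psi_{\rm after}\ \big|\ \text{past},\,g\big]\le\Psi_{\rm before}+B_0.\tag{5}$$

*Proof:* See Appendix C. ∎

Procedure 2 converts this amortized cost into a fixed budget at almost the same rate, and no scheme can do substantially better.

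**Theorem 1:** For every $\theta\in(0,1)$, there is a constant $c_\theta$ such that, for all $N$, all nonempty compact $\mathcal G\subset\mathbb R^N$, and all $r>0$,

$$(1-\theta)\log D(r/\theta)-2\ \le\ B^\star(r)\ \le\ (1+\theta)\log D(r/c_\theta)+c_\theta.$$

*Proof:* See Appendix D. ∎

Theorem 1 reduces an optimization over all encoders and decoders with memory to the one-step quantity (3). The lower bound uses only that the messages have entropy at most $BT$ given $\omega$. It therefore also holds for prefix-free messages of average length $B$. Up to the constants in the theorem, allowing variable-length messages brings no gain.

For convex update sets, the theorem gives explicit residuals.

**Corollary 1:** Let $\mathcal G$ be a convex body with the same volume as $\mathbb B(v)$. Let $u^2=\mathbb E\|G-\mathbb EG\|^2$ for $G$ uniform on $\mathcal G$. For $c\le B\le N$,

$$\frac{Nv}{30B}\le r^\star(B)\le\frac{cNu}{B}.$$

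If the covariance of $G$ is a multiple of the identity, then $r^\star(B)=\Theta(Nv/B)$. In particular, $r^\star(B)=\Theta(\epsilon N^{3/2-1/p}/B)$ for the $\ell_p$ ball of radius $\epsilon$ with $p\ge1$.

*Proof:* See Appendix E. ∎

The lower bound in this corollary is the familiar volume bound, as in [7]. The corollary shows that it has the right order for every isotropic convex body.

For $p=2$, the optimal residual is of order $\epsilon/C$. In comparison, the position code of FedSpar permits $S/N$ of order $C/\log(1/C)$ when $C$ is small and $N$ is large. The best value of $\delta$ in (1) is then of order $\epsilon\log(1/C)/C$. Thus, under a norm bound alone, $\delta$ can be reduced by a factor of order $\log(1/C)$ and no more. The improvement is much larger for sparse updates.

## V. Sparse Updates and Comparison with FedSpar

Let $N=ms$ for integers $s\ge1$ and $m\ge4$. Let $\mathcal G$ consist of the vectors of norm at most $\epsilon$ with at most $s$ nonzero entries. Write $b=B/s$ and

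$$r_{\rm sp}=\epsilon\sqrt m\,\min\{2^{-b/3},\ m2^{-b}\}.$$

### A. Windowed Value-Position Encoding

FedSpar pays about $\log(N/S)$ bits for each position. The following scheme lets entries wait until many of them lie close together, which makes their positions cheaper.

The scheme has a step size $\sigma$ and integer parameters $k$ and $w$. The coordinates are divided into $L=\lceil m/w\rceil$ windows, each of size at most $ws$. An entry of the residual is *pending* if its magnitude exceeds $\sigma/2$. To *flush* an entry is to round it to the nearest multiple of $\sigma$, add this multiple to $\hat g_t$, and subtract it from the residual.

**Procedure 3** (one iteration)

1. Add $g_t$ to the residual.
2. Flush the $k$ entries of largest magnitude.
3. Choose a window with the most pending entries. Flush $s$ of them, or all of them if there are fewer.
4. Send the window index and the two integer vectors of flushed multiples by enumerative coding.

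### B. Optimal Residual

**Theorem 2:** The following statements hold for the sparse update set.

1. For every $B$, we have $r^\star(B)\ge c\,r_{\rm sp}$. This remains true if (2) is required only for IID sources.
2. If $s\ge\log m$ and $b\ge18$, a deterministic $B$-bit scheme guarantees $\|\Delta_t\|\le c\,r_{\rm sp}\log^2m$ for every update sequence and every $t$. The factor $\log^2m$ can be omitted if $b>18+\frac32\log m$.
3. Suppose that $B\le\lambda s\log m$ with $0<\lambda<1$. There is a fixed update sequence on which FedSpar, with any rule for selecting feasible pairs $(S,Q)$, satisfies
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\|\Delta_t\|^2\ge\frac{1-\lambda}{5}\,\epsilon^2m.$$

*Proof:* See Appendix F. ∎

Table I displays these bounds. As $\lambda$ approaches one from below, the optimal exponent of the squared residual approaches $1/3$, while that of FedSpar remains at least $1$. A budget of about $s\log m$ bits suffices to describe one update to constant relative accuracy. To keep the accumulated residual at order $\epsilon$, the required budget is $(\frac32+o(1))s\log m$.

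**Table I.** Worst-case squared residual divided by $\epsilon^2$, for $B=\lfloor\lambda s\log m\rfloor$, fixed $\lambda$, $s\ge\log m$, and $m\to\infty$.

| Budget | Optimum | FedSpar |
|---|---|---|
| $0<\lambda<1$ | $m^{1-2\lambda/3+o(1)}$ | at least $(1-\lambda)m/5$ |
| $1\le\lambda\le3/2$ | $m^{1-2\lambda/3+o(1)}$ | not analyzed |
| $\lambda>3/2$ | $\Theta(m^{3-2\lambda})$ | not analyzed |

In the first two regimes, Procedure 3 spends two position bits for every value bit, to leading order. The same division is known from the noncausal coding of a jump in a piecewise-constant signal [14]. See also [15] for jump processes. Theorem 2 shows that the resulting exponent can be attained without delay, with fixed-length messages, and on every update sequence. Since its guarantee holds at every $t$, it can replace (1) under partial participation as well.

## VI. Conclusion

We have shown that the logarithm of the magnification ratio gives the uplink rate of error feedback to first order, up to dimension-free changes in the residual. For updates of bounded norm, the residual bound of FedSpar is within a logarithmic factor of the optimum. For sparse updates under a tight budget, FedSpar itself loses a polynomial factor, and windowed position coding recovers it.

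Three questions remain open. The first is whether the upper bound of Theorem 1 can hold at every iteration rather than on average. The second is whether its lower bound holds for every update set when the source cannot observe the reconstructions. The third is which other update sets admit efficient schemes near this limit.

## Appendix A: Proof of Lemma 1

Choose a compact $A_0\subset\mathbb B(r)$ with $\mathrm{vol}(A_0+\mathcal G)<2D(r)\,\mathrm{vol}(A_0)$. Obtain $A$ and $\mathcal G'$ by rounding $A_0$ and $\mathcal G$ to the lattice $\xi\mathbb Z^N$.

The cubes of side $\xi$ centered at the points of $A$ cover $A_0$, so $\xi^N|A|\ge\mathrm{vol}(A_0)$. The cubes centered at the points of $A+\mathcal G'$ lie within $\ell_\infty$ distance $3\xi/2$ of $A_0+\mathcal G$. By compactness, the volume of this neighborhood tends to $\mathrm{vol}(A_0+\mathcal G)$ as $\xi\to0$. A small enough $\xi$ gives the first property and $A\subset\mathbb B(2r)$.

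For the partition, we use the ball-growing argument of Awerbuch and Peleg [16]. Pick an unassigned point of $\mathcal G'$, and let $U_j$ be the set of unassigned points within $4rj$ of it. Since $|A+U_0|=|A|$ and $|A+U_{1/\alpha}|\le d|A|$, some $j<1/\alpha$ satisfies

$$|A+U_{j+1}|\le d^\alpha|A+U_j|.$$

Make $U_{j+1}$ a cell, call $U_j$ its core, and repeat. Distinct cores are more than $4r$ apart, so their sums with $A$ are disjoint subsets of $A+\mathcal G'$. Hence $\sum_i|A+\mathcal G_i|\le d^\alpha|A+\mathcal G'|$, which is the second property.

## Appendix B: Proof of Lemma 2

The set $\mathcal X=\{x:\Phi(x,q)<\infty\}$ is finite, and we may assume that it is nonempty. Let $(X,G)$ have a distribution $\pi$ on $\mathcal X\times\mathcal G_i$, and let $Z$ be independent and uniform on $A$. Write $q_\pi$ for the law of $X+G+Z$, and define

$$\Gamma(\pi)=\mathbb E\big[\Phi(X+G,q_\pi)-\Phi(X,q)\big]=H(X+G+Z)-\mathbb E\log\frac1{q(X+Z)}.$$

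We first show that $\Gamma(\pi)\le\log d_i$. Let $p$ be the law of $X+Z$. Let $\tilde p$ be the law of $X+\tilde Z$, where $\tilde Z$ is independent and uniform on $A+\mathcal G_i$. For every $y$ and every $g\in\mathcal G_i$,

$$\tilde p(y+g)=\frac{\Pr(y+g-X\in A+\mathcal G_i)}{d_i|A|}\ge\frac{\Pr(y-X\in A)}{d_i|A|}=\frac{p(y)}{d_i}.$$

Two applications of Gibbs' inequality now give

$$H(X+G+Z)\le\mathbb E\log\frac1{\tilde p(X+Z+G)}\le H(X+Z)+\log d_i\le\mathbb E\log\frac1{q(X+Z)}+\log d_i.$$

We pass from averages to individual points by the perturbation argument used for capacity-achieving input distributions. Let $\pi$ maximize the continuous function $\Gamma$. Fix $(x,g)\in\mathcal X\times\mathcal G_i$, and let $\pi_\tau$ be the mixture of $\pi$ with weight $1-\tau$ and the point mass at $(x,g)$ with weight $\tau$. By Gibbs' inequality, $q_\pi$ minimizes $\mathbb E_\pi\Phi(X+G,\cdot)$. Therefore,

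$$\Gamma(\pi)\ge\Gamma(\pi_\tau)\ge(1-\tau)\Gamma(\pi)+\tau\big[\Phi(x+g,q_{\pi_\tau})-\Phi(x,q)\big].$$

The bracket is thus at most $\Gamma(\pi)\le\log d_i$. Letting $\tau\to0$ proves the lemma with $q'=q_\pi$.

## Appendix C: Proof of Lemma 3

Given $u$, the bits $h(x)$ and $h(y)$ differ with probability $\mathrm{dist}(z,2\mathbb Z)$, where $z=\alpha u^{\mathsf T}(y-x)/(2r)$. If $\|y-x\|\le2r$, they therefore differ with probability at most $\mathbb E|z|\le\alpha$.

If $\|y-x\|>2r/\alpha^2$, then $z$ is a centered Gaussian variable with variance greater than $\alpha^{-2}$. The Fourier series

$$\mathrm{dist}(z,2\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{j=1,3,5,\ldots}\frac{\cos(\pi jz)}{j^2}$$

shows that the bits then agree with probability at most $\frac12+\frac12e^{-\pi^2/(2\alpha^2)}\le\frac12+\alpha$.

Consider one pass through Step 2 of Procedure 1. Let $f(y)\in\{\alpha,1-\alpha\}$ be the multiplier, and let $W=\sum_yq(y)f(y)$. The change in $\Phi(x,q)$ is

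$$\log W+\frac1{|A|}\sum_{a\in A}\log\frac1{f(x+a)}.$$

Since $A\subset\mathbb B(2r)$, the second term has expectation at most $H_2(\alpha)$, the binary entropy of $\alpha$. Since $x$ is not heavy,

$$\mathbb EW\le\alpha+\mathbb E\,q\{y:h(y)=h(x)\}\le\tfrac12+3\alpha.$$

By Jensen's inequality, each pass decreases $\Phi$ in conditional expectation by at least

$$\gamma=1-H_2(\alpha)-\log(1+6\alpha),$$

which tends to one as $\alpha\to0$. Hence $\Phi$ plus $\gamma$ times the number of completed passes is a nonnegative supermartingale. It follows that $\mathbb E\nu<\infty$. Fatou's lemma and Lemma 2 give

$$\mathbb E[\gamma\nu+\Phi_{\rm after}]\le\Phi_{\rm before}+\log d_i.$$

The Elias code has at most $2\log(\nu+1)+1$ bits. The message length is therefore at most

$$(1+\alpha)\log d-\log d_i+(1+\alpha)\nu+c_\alpha.$$

Set $\Psi=(1+\alpha)\Phi/\gamma$. Because $1\le d_i\le d$ and $\gamma<1$, inequality (5) holds with

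$$B_0=\Big(\alpha+\frac{1+\alpha}{\gamma}\Big)\log d+c_\alpha.$$

This quantity also bounds the label lengths. Taking $\alpha$ small and using $d\le2D(r)$ completes the proof.

## Appendix D: Proof of Theorem 1

### A. Upper Bound

Run Procedure 2 with $B_1=\lceil(1+\theta)B_0\rceil$ and $B_2=\lceil\theta B_0\rceil$. Choose $J$ so that $(1+\theta)^{-J}\le\theta/4$. Let $n_t$ be the number of units at the end of iteration $t$.

*Accuracy.* The nonempty working buffers form an initial segment of the numbering, because each of the three steps preserves this property. A new working message is consequently served first, and its label arrives in the same iteration. Each working tracker has at most one unfinished message. The PS knows its earlier sum within $\rho$, and the label identifies the remaining update within $4r/\alpha\le\rho$. Thus the sum held by each working tracker is known within $2\rho$.

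The archive buffer of the last unit is empty at the end of every iteration. Indeed, an archive receives updates only while the next unit exists, and that unit is deleted only when the archive buffer is empty. For each $j<n_t$, the PS keeps the estimate that archive $j$ provided just before the current unit $j+1$ was created. For $j=n_t$, it uses the current estimate of archive $j$. Each of these estimates has error at most $\rho$.

Let $\Sigma_j$ be the sum of the updates given to working trackers in units $j,j+1,\ldots$ since the current unit $j$ was created. Then $\Sigma_j$ consists of three parts:

- the sums held by the working trackers of unit $j$;
- the archived sum whose estimate the PS has just selected;
- $\Sigma_{j+1}$, taken to be zero when $j=n_t$.

Since $\Sigma_1$ is the sum of all rounded updates, adding all the selected estimates gives an estimate $y_t$ of $g_1+\cdots+g_t$. With $y_0=0$ and $\hat g_t=y_t-y_{t-1}$, we obtain

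$$\|\Delta_t\|\le n_t(2J+1)\rho+r.\tag{6}$$

*Number of units.* Fix a tracker position in the stack, and sum (5) over time. Its potential starts at zero, stays nonnegative, and only decreases when the tracker is deleted. The expected number of bits produced at this position is therefore at most $B_0$ times the expected number of updates it receives.

Let $U_i$ be the expected number of updates given to working trackers numbered $i$ or higher, so that $U_1=T$. If an update goes to a number above $i$, then buffer $i$ was nonempty at the end of the preceding iteration. All $B_1$ working bits of that iteration came from numbers $i$ or higher. Hence

$$B_1U_{i+1}\le B_0U_i,\qquad\text{so}\qquad U_{i+1}\le(1+\theta)^{-i}T.$$

The expected number of updates received by archive $j$ is thus $U_{jJ+1}\le(\theta/4)^jT$.

If $n_t>j\ge1$, the buffer of archive $n_t-1$ is nonempty. All $B_2$ archive bits of iteration $t$ then came from archives $j$ or higher. It follows that

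$$\frac1T\sum_{t=1}^T\Pr(n_t>j)\le\frac{B_0}{B_2}\sum_{i\ge j}\Big(\frac\theta4\Big)^i\le2^{-j}.$$

Therefore, $\frac1T\sum_t\mathbb En_t^2\le\sum_{j\ge0}(2j+1)2^{-j}=6$. By (6), the radius $c_\theta r$ is achievable with at most $(1+2\theta)B_0+2$ bits. Rescaling $\theta$ and $r$ gives the upper bound.

### B. Lower Bound

Let $(B,r)$ be achievable, and put $d_0=\lfloor D(r/\theta)\rfloor$. We construct a source that inserts $\log d_0$ recoverable random bits whenever the residual is small.

For large $T$, let $\xi=T^{-2}$ and $\Lambda=\xi\mathbb Z^N$. Let $\mathcal H$ be the set of lattice points within $\ell_\infty$ distance $\xi$ of $\mathcal G$. Let $\Omega$ be the set of lattice points whose centered closed cubes of side $\xi$ lie in $\mathbb B(r/\theta)$.

For a nonempty $U\subset\Omega$, let $A_U$ be the union of its cubes. The cubes centered at $U+\mathcal H$ cover $A_U+\mathcal G$, so (3) gives $|U+\mathcal H|\ge d_0|U|$. Hall's marriage theorem, applied to $d_0$ copies of each point of $\Omega$, yields an injection

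$$\phi:\Omega\times\{1,\ldots,d_0\}\to\Lambda,\qquad\phi(z,i)-z\in\mathcal H.$$

The source keeps a lattice point $x'_t$, starting from $x'_0=0$. Let $y'_t$ be the rounding of $\hat g_1+\cdots+\hat g_t$ to $\Lambda$. Call iteration $t$ *active* if $z_t=x'_{t-1}-y'_{t-1}$ lies in $\Omega$.

- In an active iteration, the source draws $i_t$ uniformly from $\{1,\ldots,d_0\}$ and sets $x'_t=y'_{t-1}+\phi(z_t,i_t)$.
- Otherwise, it sets $i_t=0$ and obtains $x'_t$ by adding a fixed element of $\mathcal H$ to $x'_{t-1}$.

In either case, it emits a point $g_t\in\mathcal G$ within $\ell_\infty$ distance $\xi$ of $x'_t-x'_{t-1}$.

We have $\|z_t-\Delta_{t-1}\|\le\sqrt N\xi T$. For large $T$, iteration $t$ is therefore active whenever $\|\Delta_{t-1}\|\le r/\sqrt\theta$. By (2) and Markov's inequality, the expected number of active iterations is at least $(1-\theta)T$. The chain rule gives

$$H(i_1,\ldots,i_T\mid\omega)\ge(1-\theta)T\log d_0.$$

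On the other hand, $\omega$ and the messages determine every $y'_t$. Given also $x'_T$ and the set of active iterations, we can recover all the $i_t$ by working backward and inverting $\phi$. For fixed $N$ and $\mathcal G$, the point $x'_T$ has polynomially many possible values in $T$. Hence

$$(1-\theta)T\log d_0\le BT+T+O(\log T).$$

Letting $T\to\infty$ and using $d_0\ge D(r/\theta)/2$ completes the proof.

## Appendix E: Proof of Corollary 1

The Brunn–Minkowski inequality gives $D(2r)\ge(1+v/(2r))^N$. Apply the lower bound of Theorem 1 with $\theta=1/2$. If $(B,r)$ is achievable and $2\le B\le N$, then $\log(1+v/(2r))\le4B/N$. Convexity of the exponential gives $v/(2r)\le15B/N$.

For the upper bound, translate $\mathcal G$ so that its centroid is zero, which does not change $D$. Put $\tau=r/(\sqrt2u)$ and $A=\tau\mathcal G\cap\mathbb B(r)$. By Markov's inequality, $A$ has at least half the volume of $\tau\mathcal G$. By convexity, $A+\mathcal G\subset(\tau+1)\mathcal G$. Thus

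$$D(r)\le2\big(1+\sqrt2u/r\big)^N,$$

and Theorem 1 gives $r^\star(B)\le cNu/B$ once $B$ exceeds an absolute constant.

The slicing theorem of Klartag and Lehec [17] states that $\det(\mathrm{Cov}\,G)^{1/(2N)}\le c\,\mathrm{vol}(\mathcal G)^{1/N}$ for every convex body. When the covariance is a multiple of the identity, this says $u\le cv$. An $\ell_p$ ball has such a covariance by symmetry, and its volume gives $v=\Theta(\epsilon N^{1/2-1/p})$.

## Appendix F: Proof of Theorem 2

Throughout, let $a=\epsilon/\sqrt s$.

### A. Lower Bound for IID Updates

Suppose that (2) can be met for all IID sources. Put $\sigma=r/\sqrt N$ and $R=a/\sigma=\epsilon\sqrt m/r$. If $R<4$, then $r>r_{\rm sp}/4$, so assume $R\ge4$.

Divide the coordinates into $s$ blocks of size $m$. Independently in every block and iteration, choose a uniform position $I$. Give it a value $V$ that is uniform among the multiples of $\sigma$ in $[a/2,a]$. There are at least $R/4$ such values, so $H(g_t)\ge s\log(mR/4)$.

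The total sum $x_T=g_1+\cdots+g_T$ has at most $(1+TR)^N$ possible values. The variables $\omega$, the messages, $x_T$, and $g_{t+1},\ldots,g_T$ together determine $O_t=\Delta_{t-1}+g_t$. The chain rule in reverse time order gives

$$Ts\log(mR/4)\le BT+N\log(1+TR)+\sum_{t=1}^TH(g_t\mid O_t).\tag{7}$$

Fix a block and an iteration. Let $z$ be the restriction of $\Delta_{t-1}$ to the block, and put $\mathcal E=\mathbb E\|z\|^2$. The vector $z$ is independent of $(I,V)$. Let $P$ be the rank of position $I$ when the block is sorted by decreasing magnitude in $O_t$, with ties broken by index. Let $n=\lfloor z_I/\sigma\rfloor$. Then $O_t$, $P$, and $n$ determine $(I,V)$.

If $|z_I|\le a/4$, only positions with $|z_i|\ge a/4$ can precede $I$, and there are at most $16\|z\|^2/a^2$ of them. The complementary event has probability at most $16\mathcal E/(ma^2)$, and $P\le m$ always. Hence

$$\mathbb EP\le1+\frac{32\mathcal E}{a^2},\qquad\mathbb E|n|\le1+\frac{\sqrt{\mathcal E/m}}{\sigma}.$$

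A positive integer random variable with mean $\mu$ has entropy at most $\log(e\mu)$. Applying this to $P$ and $|n|+1$, and allowing one bit for the sign of $n$, the block contributes at most

$$\log\Big(e\big(1+32\mathcal E/a^2\big)\Big)+\log\Big(2e\big(2+\sqrt{\mathcal E/m}/\sigma\big)\Big)$$

to the last sum in (7). This expression is increasing and concave in $\mathcal E$. The average of $\mathcal E$ over blocks and iterations is at most $r^2/s=m\sigma^2$. Dividing (7) by $Ts$ and letting $T\to\infty$ yields

$$2^b\ge\frac{mR}{24e^2(1+32m/R^2)}\ge c\min\{R^3,mR\}.$$

Substituting $R=\epsilon\sqrt m/r$ gives $r\ge c\,r_{\rm sp}$.

### B. Analysis of Procedure 3

Put $\ell=\log m$ and $\mu=\epsilon\sqrt s$, so that $\|g_t\|_1\le\mu$. We use the following count. For $1\le j\le W$, the number of vectors in $\mathbb Z^W$ with at most $j$ nonzero entries and $\ell_1$ norm at most $jR$ is at most

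$$\binom Wj2^j\binom{\lfloor jR\rfloor+j}{j}\le\Big(2e^2\,\frac Wj\,(R+1)\Big)^j.\tag{8}$$

First suppose that $18\le b\le18+\frac32\ell$. Choose

$$w=\lfloor2^{2(b-18)/3}\rfloor\in[1,m],\qquad k=\lceil s/\ell\rceil,\qquad\eta=3\ell^2a,\qquad\sigma=\eta/\sqrt w.$$

*Number of pending entries.* At most $(L-1)s$ entries are pending at the end of an iteration. Indeed, by induction there are $p\le Ls$ pending entries before Step 3. That step removes at least $p/L$ of them.

*Size of pending entries.* We use the cup-game argument of Dietz and Sleator [18]. Define the *excess* of an entry $z$ as $\max\{|z|-\sigma/2,0\}$. An update increases the total excess of any set of coordinates by at most $\mu$, and flushing an entry removes its excess.

Let $n=\lceil N/k\rceil\le m^2$. Let $P_j$ be the sum of the $jk$ largest excesses at the end of an iteration, padding with zeros when necessary. We claim that

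$$\frac{P_j}{j}\le\mu\Big(1+\sum_{i=j+1}^n\frac1i\Big),\qquad1\le j\le n.\tag{9}$$

Step 2 removes the largest $k$ of the top $(j+1)k$ excesses, and Step 3 increases none. Therefore,

$$P_j^{\rm new}\le\frac j{j+1}(P_{j+1}+\mu).$$

This proves (9) by induction over time, using $P_{n+1}=P_n$ for $j=n$.

Just before Step 2, the $k$ largest excesses thus sum to at most $\mu(2+\ln n)\le3\ell\mu\le k\eta$. Every other excess is at most their average, and hence at most $\eta$. Combining this with the count of pending entries gives

$$\|\Delta_t\|\le\frac{\sigma\sqrt N}{2}+\eta\sqrt{(L-1)s}\le\frac92\ell^2\epsilon\sqrt{m/w}\le c\,\ell^2r_{\rm sp}.$$

The last step uses $w\ge\frac122^{2(b-18)/3}$ and $2^{-b/3}\le2^{12}m2^{-b}$.

*Number of bits.* The integer sent for an entry has magnitude at most one plus its excess divided by $\sigma$. Both integer vectors are therefore covered by (8) with $R=\sqrt w+1$.

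For Step 2, we take $(W,j)=(N,k)$. The count is at most $m^{5k}\le2^{10s}$, since $k\le2s/\ell$. For Step 3, we take $(W,j)=(ws,s)$, and the count is at most $(45w^{3/2})^s$. There are at most $m\le2^s$ windows. The total number of messages is at most $2^{18s}w^{3s/2}\le2^B$.

Now suppose that $b>18+\frac32\ell$. Put $R=2^{b-18}/m\ge1$ and $\sigma=a/R$. In every iteration, flush exactly the support of $g_t$. No entry remains pending, and the transmitted integers have $\ell_1$ norm at most $s(R+1)$. By (8), there are at most $(45mR)^s\le2^B$ messages. Moreover, $\|\Delta_t\|\le\sigma\sqrt N/2=2^{17}r_{\rm sp}$.

### C. Lower Bound for FedSpar

A FedSpar message has at least $S+\log\binom NS$ bits, because $Q\ge2$. If $s<S\le N/2$, then $\binom NS\ge\binom Ns\ge m^s$. If $S>N/2$, then $S>s\log m$, since $m\ge4$. Both cases exceed the budget. For $S\le s$, the inequality $\binom NS\ge m^S$ forces $S\le\lambda s$. Thus every $\hat g_t$ has at most $\lambda s$ nonzero entries.

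Divide the coordinates into $m$ groups of size $s$. Let $g_t$ equal $a$ on group $t\bmod m$ and zero elsewhere. Put $n=\lfloor m/2\rfloor$. To each update of a coordinate at time $t$, associate the interval $\{t-n,\ldots,t+n-1\}$. Intervals belonging to the same coordinate are disjoint, and at least $s(T-m)$ of the intervals lie in $\{1,\ldots,T\}$.

At most $\lambda sT$ of these intervals contain a nonzero reconstruction of their coordinate. In each remaining interval, that coordinate of the residual takes some value $z$ for $n$ iterations and the value $z+a$ for the next $n$. It contributes at least $na^2/2$ to the sum of squared residuals. Therefore,

$$\frac1T\sum_{t=1}^T\|\Delta_t\|^2\ge\Big(1-\lambda-\frac mT\Big)\frac{n\epsilon^2}{2}.$$

Since $n/2\ge m/5$ for $m\ge4$, the claim follows.
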